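# LEAST DISAGREE METRIC-BASED ACTIVE LEARNING WITH A SQUARE-ROOT COMPETITIVE RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least disagree metric (LDM) of a sample is the smallest fraction of predictions that must change if the prediction on that sample changes. Querying samples of small LDM works well in experiments, but it has not been compared with the best possible query strategy. This paper gives a polynomial-time algorithm for multiclass linear classifiers that queries only samples of smallest LDM and recovers all labels of a noiseless pool. Consider halfspaces in dimension $d$, a pool of size $m$, and any target with margin $\gamma$. If the best algorithm for that pool needs $\mathrm{OPT}$ labels, the new algorithm needs $O(\mathrm{OPT}\log m+d\log(d/\gamma)\sqrt{\mathrm{OPT}})$ in expectation. Up to logarithms, this lowers the competitive ratio of efficient active learning from $d$ to $\sqrt d$. The underlying theorem holds for every finite class: if the teaching dimension and the proper equivalence query complexity are at most $n$, then about $n^{3/2}$ labels suffice, where the classical simulation uses $n^2$. A matching construction shows that the exponent $3/2$ is optimal.

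## 1 INTRODUCTION

A pool-based active learner receives unlabeled samples and pays for each label it asks for. Uncertainty sampling (Lewis & Gale, 1994) spends this budget where the current predictor is least sure. Anonymous (n.d.) proposed the *least disagree metric* (LDM) as the measure of uncertainty; see also Cho et al. (2024). That work proves that an estimator of the LDM is consistent and reports strong results when the last linear layer of a network is perturbed. It gives no bound on the number of labels.

No small bound can hold for all pools, since some pools force every algorithm to query almost everything (Dasgupta, 2004). The natural standard is therefore the *competitive ratio*: the number of labels used, divided by the number that the best algorithm needs on the same pool. For halfspaces with an arbitrary target of margin $\gamma$, the best polynomial-time guarantee known to us is $O(d\log(2/\gamma))$, due to Gonen et al. (2013). A factor of $d$ is large enough to cancel all the savings of active learning in high dimension.

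This paper shows that LDM-based sampling achieves a polynomially smaller ratio. The contributions are the following.

1. An algorithm turns any proper online learner with mistake bound $M$ into an active learner that uses $O(\tau\log m+M\sqrt\tau)$ labels, for a fixed number of classes. For linear classifiers, $\tau$ is the largest number of samples that can tie for the smallest LDM, and only such samples are queried. For general classes, $\tau$ is the teaching dimension.
2. For linear classifiers, every algorithm needs $\tau/3$ labels. For halfspaces, the result is a polynomial-time competitive ratio of $O(\log m+\sqrt d\log(d/\gamma))$, with no distributional assumption on the pool or the target.
3. There are classes on which the bound in item 1 is optimal up to logarithms, even against randomized algorithms with unlimited computation.

## 2 LEAST DISAGREE METRIC (LDM) ON A POOL

This section shows that the samples of smallest LDM both certify a linear predictor and bound the cost of every active learner from below.

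### 2.1 DEFINITIONS

Let $\mathcal P$ be a pool of $m$ samples, let $[C]$ be the label set, and let $\mathcal H$ be a set of at least two labelings $h:\mathcal P\to[C]$. A query at $x\in\mathcal P$ returns $h^*(x)$ for an unknown target $h^*\in\mathcal H$. The following is the definition of Anonymous (n.d.), applied to the uniform distribution on the pool.

**Definition 1.** Let $\rho(h,h')$ be the fraction of $\mathcal P$ on which $h$ and $h'$ differ. The **LDM** of $x$ for $\hat h$ is
$$L(\hat h,x):=\inf\{\rho(h,\hat h): h\in\mathcal H,\ h(x)\ne\hat h(x)\}.$$

**Definition 2.** Consider the randomized algorithms that, for every $h^*\in\mathcal H$, output $h^*$ with probability at least $2/3$. **OPT** is the smallest worst-case expected number of queries among them. Their computation is unrestricted.

A linear classifier has weights $W=(w_1,\dots,w_C)$ and predicts $\arg\max_y w_y^{\mathsf T}x$. The *linear class* consists of the labelings of $\mathcal P$ obtained this way without ties. The target has *margin* $\gamma$ if some $W$ with $\|W\|_F=1$ satisfies $(w_{h^*(x)}-w_y)^{\mathsf T}x\ge\gamma\|x\|$ for all $x\in\mathcal P$ and $y\ne h^*(x)$.

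**Assumption 1.** For the linear class, $\mathcal P$ spans $\mathbb R^d$, and its samples are nonzero and pairwise non-parallel.

For $C=2$ this loses no generality, since one can merge parallel samples and restrict to the span.

### 2.2 THE SAMPLES OF SMALLEST LDM

A set $F\subseteq\mathcal P$ is a *teaching set* for $h$ if every other member of $\mathcal H$ differs from $h$ somewhere on $F$ (Goldman & Kearns, 1995). For the linear class, put
$$F(h):=\{x\in\mathcal P: L(h,x)=1/m\},\qquad \tau:=\max_{h\in\mathcal H}|F(h)|. \tag{1}$$

**Proposition 1.** *For the linear class, $F(h)$ is the set of minimizers of $L(h,\cdot)$. It is a teaching set for $h$ and can be computed by $m(C-1)$ linear programs. Moreover, $d\le\tau\le3\,\mathrm{OPT}$.*

This is the multiclass form of a known fact about essential examples of threshold functions (Anthony et al., 1995). Appendix B.1 gives the proof. One consequence is that the most uncertain samples can be found exactly, without estimating any LDM value.

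### 2.3 SEARCH BY PERTURBED PREDICTORS

From here through Section 3, $\mathcal H$ is any class, $F(h)$ is any given teaching set for $h$, and $\tau=\max_h|F(h)|$.

A *learner* $\mathsf A$ maps each finite sequence of pairs $(x,y)$ to a member of $\mathcal H$. In a *mistake sequence*, each pair is misclassified by the output of $\mathsf A$ on the pairs before it. The *mistake bound* $M$ is the largest length of a mistake sequence whose labels all agree with $h^*$.

The current predictor is $\hat h=\mathsf A(s_0)$ for a training sequence $s_0$. For each sample $x$ and label $y$ we also keep a *perturbed predictor* $\mathsf A(s_{x,y})$, which is trained on the supposition that $x$ has label $y$.

Suppose that $y\ne\hat h(x)$. Whenever the perturbed predictor gives $x$ the label $y$, it differs from $\hat h$, so it must also flip a member of $F(\hat h)$. Algorithm 1 tentatively corrects that flip and lets the perturbed predictor try again. It makes no queries.

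> **Algorithm 1: Guards of a perturbed predictor**
>
> **Input:** $\hat h$, a pair $(x,y)$ with $y\ne\hat h(x)$, the sequence $s_{x,y}$, an integer $k$.
>
> Set $s'\leftarrow s_{x,y}$ and $G\leftarrow\emptyset$. Repeat $k$ times:
> 1. Set $h\leftarrow\mathsf A(s')$.
> 2. If $h(x)\ne y$, append $(x,y)$ to $s'$.
> 3. Otherwise choose $a\in F(\hat h)$ with $h(a)\ne\hat h(a)$, append $(a,\hat h(a))$ to $s'$, and add $a$ to $G$.
>
> **Return:** $s'_{x,y}=s'$ and $G_{x,y}=G$.

We call the members of $G_{x,y}$ *guards*. There are at most $k$ of them. A set of samples is *confirmed* if $\hat h=h^*$ on it. If the guards are confirmed, the perturbed predictor has made $k$ further mistakes. After more than $M$ mistakes, its supposition is refuted.

## 3 LDM-BASED ACTIVE LEARNING

This section presents LDM-P, which uses the perturbed predictors to choose among the samples of smallest LDM.

### 3.1 TESTS AND BATCHES

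The direct strategy queries all of $F(\hat h)$, retrains on a mistake, and repeats. Its bound is $\tau(M+1)$ labels, because a whole batch may yield just one mistake. However, labels that agree with $\hat h$ can still refute perturbed predictors. There are two cases.

**Most guard sets are not confirmed.** Then querying one random guard set, a *test*, is likely to expose a mistake of $\hat h$ at cost $k$. Over the whole run this costs about $kM$.

**A constant fraction of the guard sets are confirmed.** Then querying all of $F(\hat h)$, a *batch*, charges $k$ mistakes to a constant fraction of the perturbed predictors at once. With exponential weights, only about $\log m+M/k$ such batches can occur.

The total is about $kM+\tau(\log m+M/k)$, which suggests $k=\sqrt\tau$. The algorithm does not know which case holds, and a short random walk makes the choice.

### 3.2 ALGORITHM FOR LDM-P

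Let $B$ be a guess for $M$. A label $y$ is *live* at $x$ if $|s_{x,y}|\le B$. Let $\mathcal E$ be the set of all $e=(x,\{y,y'\})$ such that $y\ne y'$ are both live at $x$. Give $e$ the weight
$$\omega(e):=2^{-(|s_{x,y}|+|s_{x,y'}|)/k}. \tag{2}$$

> **Algorithm 2: One epoch of LDM-P**
>
> **Input:** integers $k$ and $B$.
>
> Make $s_0$ and all $s_{x,y}$ empty. For at most $B+1$ rounds:
> 1. Set $\hat h\leftarrow\mathsf A(s_0)$. If $|F(\hat h)|>k^2$, **return** "increase $k$".
> 2. If $\mathcal E=\emptyset$:
>    - If some $x$ has a live label $y\ne\hat h(x)$, append $(x,y)$ to $s_0$ and start the next round.
>    - Otherwise query $F(\hat h)$. **Return** $\hat h$ if this set is confirmed, and "increase $B$" if not.
> 3. Run Algorithm 1 for every live $(x,y)$ with $y\ne\hat h(x)$. Each $e=(x,\{y,y'\})\in\mathcal E$ has a label other than $\hat h(x)$, say $y$. Put $G_e=G_{x,y}$.
> 4. Set $z\leftarrow1$. While $z>0$, make one *move*:
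>    - *Batch, with probability $1/k$.* Query $F(\hat h)$. If it is confirmed, **return** $\hat h$. Otherwise set $s_{x,y}\leftarrow s'_{x,y}$ whenever $G_{x,y}$ is confirmed, and set $z\leftarrow0$.
>    - *Test, otherwise.* Draw $e\in\mathcal E$ with probability proportional to $\omega(e)$ and query $G_e$. Add $1$ to $z$ if $G_e$ is confirmed, and subtract $1$ if not.
> 5. Append to $s_0$ a sample queried in this round that $\hat h$ misclassifies, with its true label.
>
> **Return** "increase $B$".

Let $\Lambda=\lceil\log_2(mC^2)\rceil$. LDM-P starts with $k=1$ and $B=\Lambda$, and runs epochs until one returns a predictor. On "increase $k$" it doubles $k$ and then replaces $B$ by $\max\{B,k\Lambda\}$. On "increase $B$" it doubles $B$. It needs to know neither $\tau$ nor $M$.

The main theorem is proved in Appendix A.

**Theorem 2.** *For every class, learner and target with finite mistake bound $M$, LDM-P outputs $h^*$ with probability one. Every query lies in $F(\hat h)$ for the current predictor $\hat h$. The expected number of queries is*
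$$O\big(\tau\log(mC)+M\sqrt\tau\big). \tag{3}$$

A cutting-plane learner gives the following result, proved in Appendix B.2.

**Corollary 3.** *For the linear class on any pool, and any target with margin $\gamma$, LDM-P can be run in expected time polynomial in the input size and $\log(1/\gamma)$. It queries only samples of smallest LDM, and the expected number of queries is*
$$O\Big(\mathrm{OPT}\log(mC)+Cd\log(Cd/\gamma)\sqrt{\mathrm{OPT}}\Big).$$
*For halfspaces with $d\ge2$, this is $O\big(\log m+\sqrt d\log(d/\gamma)\big)\cdot\mathrm{OPT}$.*

For a general class, the *teaching dimension* $\mathrm{TD}$ is the value of $\tau$ when all teaching sets have minimum size. The *proper equivalence query complexity* $\mathrm{EQ}$ is the smallest mistake bound that one learner attains for all targets (Angluin, 1988). Making these two choices in Theorem 2 gives:

**Corollary 4.** *Every finite class satisfies $\mathrm{OPT}=O\big(\mathrm{TD}\log(mC)+\mathrm{EQ}\sqrt{\mathrm{TD}}\big)$.*

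## 4 COMPARISONS

This section compares LDM-P with other sampling rules and with the limit that applies to all algorithms.

### 4.1 COMPARING LDM-P TO OTHER ALGORITHMS

Table 1: Polynomial-time guarantees for halfspaces, for any pool and any target of margin $\gamma$.

| Method | Competitive ratio |
|---|---|
| Query a teaching set and retrain (as in Hegedüs, 1995) | $O(d\log(d/\gamma))$ |
| Greedy volume splitting (Gonen et al., 2013) | $O(d\log(2/\gamma))$ |
| LDM-P | $O(\log m+\sqrt d\log(d/\gamma))$ |

Gonen et al. compare with the best deterministic algorithm. Definition 2 is at least as demanding a benchmark.

The LDM is not interchangeable with the probability that Gaussian weight noise flips a prediction. Anonymous (n.d.) proves that the two orderings agree for uniform data on the disk. In three dimensions they can lead to exponentially different costs.

**Proposition 5.** *There are arbitrarily large pools in $\mathbb R^3$, with binary targets of constant margin, on which LDM-P uses $O(\log m)$ labels in expectation and the following rule fails. The rule starts from two given labels, fits the maximum-margin vector $\hat w$, queries the unlabeled sample most likely to flip under $\mathcal N(\hat w,\sigma^2I)$, and repeats. After $m/2-1$ queries, it still misclassifies $m/2-1$ samples.*

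The proof is in Appendix B.3.

### 4.2 OPTIMALITY OF THE BOUND

The logarithm in (3) is needed. Halfspaces on $m$ points of an open half-circle have $\tau=2$ and $2m$ labelings, so a bound in terms of $\tau$ must allow for $\log m$ queries. The term $M\sqrt\tau$ is also unavoidable, as Appendix C proves.

**Theorem 6.** *Let $q$ be a sufficiently large power of two, and let $K=2^r-1$ satisfy $3\le K\le q$. There is a binary class with*
$$\log m=O(\log^2q),\quad \mathrm{TD}=O(q^2\log q),\quad \mathrm{EQ}=O(Kq\log^2q),\quad \mathrm{OPT}=\Omega(Kq^2).$$

On these classes Corollary 4 is tight within a factor $O(\log^3q)$. Taking $K=q-1$ shows that the largest label complexity among classes with $\mathrm{TD},\mathrm{EQ}\le n$ is $n^{3/2}$, up to powers of $\log m$.

## 5 RELATED WORK

*Distribution-dependent* analyses bound the number of labels through the disagreement coefficient (Hanneke, 2014) or through log-concavity of the data (Balcan & Long, 2013). *Query synthesis* labels any pool with about $d\log m$ queries (Hopkins et al., 2020), but it asks about points outside the pool. *Greedy* splitting of the version space is competitive within the logarithm of the inverse prior probability of a labeling (Dasgupta, 2004; Golovin & Krause, 2011). Gonen et al. (2013) made this efficient for halfspaces, and theirs is the result closest to Corollary 3.

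*Teaching-based* algorithms replace each equivalence query by queries on a teaching or specifying set (Hegedüs, 1995). Their bounds are products, such as $\mathrm{TD}\cdot\mathrm{EQ}$, or the extended teaching dimension times $\log|\mathcal H|$. Up to a logarithm, the recent fractional bound of Arunachalam et al. (2026) has the same form. Corollary 4 saves a polynomial factor over $\mathrm{TD}\cdot\mathrm{EQ}$.

Several ingredients are borrowed. The weights (2) follow Littlestone & Warmuth (1994) and Clarkson (1995). A square-root balance between two kinds of progress appears in generalized sorting (Huang et al., 2011). The lower bound adapts cheat sheets (Aaronson et al., 2016). Arunachalam et al. (2026) also hide the values of a random polynomial in search blocks, in order to separate quantum from classical learning. The new elements here are the charging of one batch to many perturbed predictors, and the tree of keys that keeps both TD and EQ small.

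## 6 CONCLUSION

Sampling by smallest LDM, guided by perturbed predictors, reduces the dimension factor in the competitive ratio for halfspaces from $d$ to $\sqrt d$. The same algorithm determines the worst-case exponent that relates label queries to teaching and equivalence queries. The guarantees concern noiseless labels and exact recovery of the pool, and they do not cover the seeding heuristic of Anonymous (n.d.). The class in Theorem 6 is not linear, so it remains open whether the geometry of halfspaces allows a ratio below $\sqrt d$ for every target.

## REFERENCES

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. STOC, 2016.

D. Angluin. Queries and concept learning. Machine Learning, 1988.

Anonymous. Least disagree metric-based active learning. Manuscript under double-blind review, n.d.

M. Anthony, G. Brightwell, and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. Discrete Applied Mathematics, 1995.

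S. Arunachalam, A. S. Gilani, and N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. ICLR, 2024.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. Journal of the ACM, 1995.

S. Dasgupta. Analysis of a greedy active learning strategy. NeurIPS, 2004.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. Journal of Computer and System Sciences, 1995.

D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. JAIR, 2011.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. JMLR, 2013.

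S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 2014.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. FOCS, 2020.

Z. Huang, S. Kannan, and S. Khanna. Algorithms for the generalized sorting problem. FOCS, 2011.

D. D. Lewis and W. A. Gale. A sequential algorithm for training text classifiers. SIGIR, 1994.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

W. Maass and G. Turán. How fast can a threshold gate learn? In Computational Learning Theory and Natural Learning Systems, MIT Press, 1994.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 1996.

## A PROOF OF THEOREM 2

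All guards lie in $F(\hat h)$, so all queries do. A predictor is returned only after its teaching set is confirmed, so it equals $h^*$. Line 5 is well defined, because it is reached only after a batch or a test has exposed a mistake.

**Lemma 7.** *An epoch with $B\ge M$ never returns "increase $B$".*

*Proof.* Each pair appended by Algorithm 1 is misclassified by $\mathsf A(s')$ at that moment. Hence every $s_{x,y}$ is a mistake sequence.

An extension is adopted only if its guards are confirmed. So every entry of $s_{x,y}$ is either $(x,y)$ or a sample with its true label. In particular, $s_{x,h^*(x)}$ has only true labels, and its length is at most $M\le B$. The true label is therefore always live.

If $\mathcal E=\emptyset$, the true labels are the only live ones. Line 2 then either appends a true mistake to $s_0$, or finds $\hat h=h^*$ and returns it. Line 5 also appends a true mistake. Thus at most $M$ rounds end without returning, and the limit of $B+1$ rounds is never passed. □

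**Lemma 8.** *An epoch with $B\ge k\Lambda$ makes at most $35kB$ queries in expectation, whether or not $B\ge M$.*

*Proof.* Let $S$ be the number of moves in the epoch. A test costs at most $k$. A move is a batch with probability $1/k$, and a batch costs at most $k^2$ by line 1. Line 2 queries at most once per epoch, at cost at most $k^2$. Hence
$$\mathbb E[\text{queries}]\le 2k\,\mathbb E S+k^2. \tag{4}$$

Condition on the history up to the start of a round that reaches line 4. Put
$$\Omega=\sum_{e\in\mathcal E}\omega(e),\qquad \alpha=\frac1\Omega\sum_{e\in\mathcal E:\ \hat h=h^*\text{ on }G_e}\omega(e).$$
Tests do not change the weights. So each test in this round succeeds independently with probability $\alpha$.

*Case $\alpha\le1/3$.* A $\pm1$ walk that starts at $1$ and rises with probability $\alpha$ reaches $0$ in expected time $1/(1-2\alpha)\le3$. A batch can only end the round earlier. The round therefore has at most $3$ moves in expectation.

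*Case $\alpha>1/3$.* Call a batch in such a round *productive*. Each move is a batch with probability $1/k$, independently of the past. The expected number of moves in the round is therefore $k$ times its expected number of batches.

Let $N$ be the number of productive batches in the epoch. Summing over rounds gives
$$\mathbb ES\le3(B+1)+k\,\mathbb EN. \tag{5}$$

It remains to bound $N$. Sequences only grow and $\mathcal E$ only shrinks, so $\Omega$ never increases. Initially $\Omega\le2^\Lambda$. A productive batch that does not end the epoch at least halves, or removes, the weight of every $e$ whose $G_e$ is confirmed. It thus multiplies $\Omega$ by at most $1-\alpha/2<5/6$.

Whenever $\mathcal E\ne\emptyset$, the definition of a live label gives $\Omega\ge2^{-2B/k}$. Applying this just before the last productive batch yields $(5/6)^{N-1}2^\Lambda\ge2^{-2B/k}$. Since $\log_2(6/5)>1/4$,
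$$N\le1+4\Lambda+8B/k. \tag{6}$$

By (4), (5) and (6), the expected cost is at most $22kB+6k+3k^2+8k^2\Lambda$. This is at most $35kB$, because $B\ge k\Lambda\ge2k$. □

Now consider the sequence of epochs. The value $k$ is doubled only when $k^2<\tau$, so $k\le2\sqrt\tau$ throughout. By Lemma 7, "increase $B$" occurs only when $B<M$. Induction then gives $k\Lambda\le B\le\max\{2M,k\Lambda\}$, and hence
$$kB\le4\max\{M\sqrt\tau,\ \tau\Lambda\}.$$

The product $kB$ at least doubles from each epoch to the next. So there are finitely many epochs, and on every execution their values of $kB$ sum to at most $8\max\{M\sqrt\tau,\tau\Lambda\}$. Each epoch ends with probability one. By Lemma 8, the expected total number of queries is at most $280\max\{M\sqrt\tau,\tau\Lambda\}$. □

## B PROOFS FOR LINEAR CLASSIFIERS

### B.1 PROOF OF PROPOSITION 1

The weights that realize $h$ without ties form a nonempty open cone
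$$\mathcal W_h=\{W: f_{x,y}(W)>0\text{ for all }x\in\mathcal P,\ y\ne h(x)\},\qquad f_{x,y}(W)=(w_{h(x)}-w_y)^{\mathsf T}x.$$
By Assumption 1, no two of these functionals are proportional.

*Facets give samples of smallest LDM.* Suppose $f_{a,y}$ defines a facet of the closure of $\mathcal W_h$. At a relative interior point of that facet, all other functionals are positive. A small step across the facet changes the label of $a$ to $y$ and changes no other label. Thus $L(h,a)=1/m$. No smaller value is possible and at least one facet exists, so $F(h)$ is the set of minimizers.

*Teaching.* Let $h'\ne h$. The cone $\mathcal W_{h'}$ is open and disjoint from $\mathcal W_h$, so it is disjoint from the closure of $\mathcal W_h$. Any $W'\in\mathcal W_{h'}$ therefore has $f_{a,y}(W')<0$ for some facet. Then $h'(a)\ne h(a)$ and $a\in F(h)$.

*Computation.* A sample $x$ is in $F(h)$ exactly when one of the $C-1$ ways to relabel $x$ alone has a nonempty cone. Each of these is a linear feasibility problem.

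*The bound $\tau\ge d$.* Suppose a nonzero $v$ is orthogonal to $F(h)$. Choose $x\in\mathcal P$ with $v^{\mathsf T}x\ne0$, a label $y\ne h(x)$, and $W\in\mathcal W_h$. Adding a suitable multiple of $v$ to $w_y$ changes the label of $x$, creates no ties, and leaves all scores on $F(h)$ unchanged. This contradicts the teaching property. So $F(h)$ spans $\mathbb R^d$.

*The bound $\tau\le3\,\mathrm{OPT}$.* Take $h$ with $|F(h)|=\tau$. For $a\in F(h)$, let $h_a\in\mathcal H$ differ from $h$ only at $a$. With the same random bits, an algorithm behaves identically on $h$ and $h_a$ unless it queries $a$. It outputs $h$ with probability at least $2/3$ on the first target and at most $1/3$ on the second. On target $h$, it therefore queries each $a\in F(h)$ with probability at least $1/3$. □

### B.2 PROOF OF COROLLARY 3

We use the following result, in the manner of Maass & Turán (1994).

**Theorem 9** (Vaidya, 1996)**.** *There is a deterministic method that proposes points of $\mathbb R^D$ and, after each proposal, receives an open halfspace not containing it. If all the halfspaces contain a common ball of radius $\varepsilon\le1/2$ inside the unit ball, then there are $O(D\log(D/\varepsilon))$ proposals. Each proposal is computed in polynomial time.*

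Take $D=Cd$. Given the current proposal $W$, the learner outputs a labeling $h$ whose closed cone contains $W$, breaking ties by a lexicographic perturbation of $W$. On a mistake $(x,y)$, it supplies the halfspace $\{W':(w'_y-w'_{h(x)})^{\mathsf T}x>0\}$, which does not contain $W$. If the method halts on an inconsistent sequence, the learner outputs a fixed labeling.

Let $W^*$ witness the margin. When the labels are true, all supplied halfspaces contain the ball of radius $\gamma/4$ around $W^*/2$. Hence $M=O(Cd\log(Cd/\gamma))$. Theorem 2 and $\tau\le3\,\mathrm{OPT}$ give the first bound. The second follows from $\sqrt{\mathrm{OPT}}\le\mathrm{OPT}\sqrt{3/d}$.

An epoch has at most $B+1$ rounds. A round solves at most $mC$ linear programs, calls $\mathsf A$ at most $mCk+1$ times on sequences of length at most $B+k$, and makes at most $k$ moves in expectation. The bounds on $k$ and $B$ in Appendix A give the running time. □

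### B.3 PROOF OF PROPOSITION 5

Let $m=2n+2$. The pool consists of:

- the two initially labeled samples $a_\pm=(\cos60^\circ,\pm\sin60^\circ,0)$;
- $n$ distinct samples $(\cos\theta,\sin\theta,0)$ with $50^\circ<\theta<60^\circ$;
- $n$ distinct samples $(\cos\theta,0,\sin\theta)$ with $40^\circ<\theta<45^\circ$.

The target is $\operatorname{sgn}(x_1-2x_3)$. It has constant margin and is negative exactly on the second arc.

The pool lies in two planes. For any labeling, the constraints from one plane define a planar wedge, so at most two of its samples can be flipped alone. Thus $\tau\le4$. Also $M=O(1)$, so Theorem 2 gives $O(\log m)$ labels.

The maximum-margin unit vector for $a_\pm$ is $\hat w=(1,0,0)$, with margin $1/2$. It does not change when samples of the first arc are added, because their margins exceed $1/2$. A unit vector $x$ flips with probability $\Phi(-|\hat w^{\mathsf T}x|/\sigma)$, where $\Phi$ is the standard normal distribution function. This is larger on the first arc than on the second. The first $n$ queries therefore all go to the first arc, and the second arc stays misclassified. □

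## C PROOF OF THEOREM 6

The hard targets are chains of $K$ search problems. Each costs about $q^2$ queries and reveals where the next one is. The construction must also include enough incomplete chains for a proper learner to use, while keeping all of them easy to teach.

### C.1 THE CLASS

Write $q=2^b$ and $R=q^4$, and identify $[q]$ with the field of $q$ elements. Let $\mathcal C\subseteq[q]^q$ be the evaluation vectors of the polynomials of degree less than $q/4$. Then $|\mathcal C|=q^{q/4}$. Any $q/4$ coordinates determine a codeword, and for a uniform codeword they are independent and uniform.

**Lemma 10.** *For large $q$ there are sets $J_c\subseteq[q]$, $c\in[R]$, of size at most $4b+2$, and a map $\phi:\mathcal C\to[R]$, such that:*

*(a) every $U\subseteq[q]$ with $|U|\le q/2$ contains $J_c$ for fewer than $q$ values of $c$;*

*(b) if $V=\mathcal C\cap\prod_{g\in[q]}A_g$ with $A_g\subseteq[q]$, and $|V|\ge q^{q/8}$, then $|V\cap\phi^{-1}(c)|\le2|V|/R$ for all $c$.*

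*Proof.* Form each $J_c$ from $4b+2$ independent uniform elements. A given $U$ contains it with probability at most $1/(4R)$. So (a) fails with probability at most $2^qR^q(4R)^{-q}<1$.

Choose $\phi$ uniformly at random. There are at most $2^{q^2}$ sets $V$. By the Chernoff bound, (b) fails with probability at most $2^{q^2}R\exp(-q^{q/8}/(3R))<1$. □

**Tree.** Number the nodes of a complete binary tree $1,\dots,K$ in preorder. The *frontier* of node $i$ is
$$\operatorname{Fr}(i)=\{j>i:\operatorname{parent}(j)\le i\}.$$
Each member is a child of $i$ or of an ancestor of $i$, so $|\operatorname{Fr}(i)|\le2b$. Also $i+1\in\operatorname{Fr}(i)$ when $i<K$.

**States.** Node $j$ has a *key* $\kappa_j\in[R]$ of $4b$ bits and $q$ *symbols* $u_{j,g}\in[q]$ of $b$ bits each. A *state* $\sigma$ is a partial assignment of all these bits. A key or symbol is *set* if all its bits are assigned. A node is *open* if its key and the keys of all its ancestors are set. The tuple of these keys is its *address*.

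A state is *valid* if $\kappa_1$ is set to $1$ and every open node $i$ satisfies two conditions.

- **(V1)** If $j\in\operatorname{Fr}(i)$ is open, then $u_{i,g}$ is set for every $g\in J_{\kappa_j}$.
- **(V2)** If more than $q/2$ symbols of $i$ are set, then all are set and $u_i\in\mathcal C$. If moreover $i<K$, then $\kappa_{i+1}$ is set to $\phi(u_i)$.

**Pool.** For each node $j$ and each possible address $\ell$, the pool contains a *block* of samples. Each sample is a conjunction of conditions on bits:

- the *flag*, "$j$ has address $\ell$";
- the *search samples*, "$j$ has address $\ell$ and $u_{j,g}=v$", for $g,v\in[q]$;
- the *records*, "$j$ has address $\ell$ and $\xi=\beta$", for each bit $\xi$ of the nodes $1,\dots,j-1$ and each $\beta\in\{0,1\}$.

Let $h_\sigma(x)=1$ if $\sigma$ assigns every bit mentioned in $x$ as $x$ demands, and $h_\sigma(x)=0$ otherwise. The class is $\mathcal H=\{h_\sigma:\sigma\text{ valid}\}$. A block has $O(q^2b)$ samples and there are at most $KR^b$ blocks. Hence $\log m=O(b^2)$.

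### C.2 TEACHING DIMENSION

Let $\sigma$ be valid, let $t$ be its last open node, and let $U=\{g:u_{t,g}\text{ is set}\}$. If $t<K$, then $|U|\le q/2$, since otherwise (V2) would open $t+1$. If $t=K$, the frontier is empty.

Let $F$ contain the block of $t$ at its address. For each $j\in\operatorname{Fr}(t)$ and each $c$ with $J_c\subseteq U$, add the flag of $j$ whose address is that of its parent followed by $c$. By Lemma 10(a), $|F|=O(q^2b)$.

Suppose a valid $\sigma'$ gives the same labels on $F$. Then $t$ is open in $\sigma'$ at the same address. The search samples show that the same symbols of $t$ are set, to the same values. The records show that $\sigma'=\sigma$ on all earlier nodes.

Suppose $\sigma'$ has an open node after $t$, and let $j$ be the first. Its parent is open and precedes it, so $j\in\operatorname{Fr}(t)$. By (V1), $J_{\kappa'_j}\subseteq U$. The flag of $j$ at its address in $\sigma'$ is then in $F$. It has label $1$ under $\sigma'$ and label $0$ under $\sigma$, a contradiction.

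So both labelings vanish on nodes after $t$ and on the other blocks of $t$. Samples of earlier nodes mention only bits on which the states agree. Thus $h_{\sigma'}=h_\sigma$, and $\mathrm{TD}=O(q^2b)$.

### C.3 MISTAKE BOUND

Fix a valid state $\sigma^*$ for the target. The learner keeps a partial assignment $\sigma_0\subseteq\sigma^*$, initially $\kappa_1=1$, and a list of rejected values for each symbol.

Call $u_{i,g}$ *required* if it is not set in $\sigma_0$, node $i$ is open in $\sigma_0$, and $g\in J_{\kappa_j}$ for some $j\in\operatorname{Fr}(i)$ that is open in $\sigma_0$. By (V1), every required symbol is set in $\sigma^*$. Known keys never change. So over the whole run, at most $2b(4b+2)\le q/4$ symbols of any one node are ever required.

The learner forms its prediction in two steps.

1. Suppose an open node $i$ has more than $q/2$ symbols that are set or required. Then (V2) applies to $i$ in $\sigma^*$. More than $q/4$ of these symbols are set in $\sigma_0$, and they determine the codeword $u_i^*$. The learner adds $u_i^*$ to $\sigma_0$, together with $\kappa^*_{i+1}=\phi(u_i^*)$ if $i<K$. It repeats this until nothing changes.
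2. It extends $\sigma_0$ to a state $\sigma$ by guessing, for each required symbol, a value that is consistent with $\sigma_0$ and not rejected. The true value is always available. It outputs $h_\sigma$.

The state $\sigma$ has the same open nodes as $\sigma_0$. It satisfies (V1) by step 2 and (V2) by step 1, so $h_\sigma\in\mathcal H$. If a sequence fits no target and the procedure cannot continue, the learner outputs a fixed member of $\mathcal H$.

On a false negative $x$, all conditions of $x$ hold in $\sigma^*$ and at least one is missing from $\sigma_0$. The learner adds them. This happens at most $K(q+4)b$ times.

On a false positive $x$, some bit mentioned in $x$ was guessed, because $\sigma_0\subseteq\sigma^*$. Keys are never guessed, and $x$ mentions at most one symbol. So the guess for that symbol is wrong, and the learner rejects it. This happens at most $K\cdot2b(4b+2)\cdot q$ times.

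Hence $\mathrm{EQ}=O(Kqb^2)$.

### C.4 LABEL COMPLEXITY

Draw $u_1,\dots,u_K$ independently and uniformly from $\mathcal C$. Set $\kappa_1=1$ and $\kappa_{i+1}=\phi(u_i)$. This full assignment is valid. Put
$$p=q/32,\qquad n=q^2/256,\qquad Q=(K-1)n.$$
We show that a deterministic algorithm with $Q$ queries identifies the target with probability $o(1)$ as $q\to\infty$.

**A modified run.** Split the queries into $K-1$ consecutive stages of length $n$. In stage $i$, answer queries at nodes $j\le i$ truthfully, and answer $0$ at nodes $j>i$. Call a query in stage $i$ *lucky* if it is at a node $j>i$ and its address ends in the true key $\kappa_j$.

If the modified run has no lucky query, it coincides with the real run. Its answers through stage $i$ depend only on $u_1,\dots,u_i$. Its output is therefore independent of $u_K$, and is correct with probability at most $1/|\mathcal C|$.

**Lucky queries.** Fix a stage $i$ and condition on $u_1,\dots,u_{i-1}$. This fixes all earlier stages. It also fixes all answers in stage $i$, except those to search samples of node $i$ at its true address. These ask whether $u_{i,g}=v$. Given the answers so far, $u_i$ is thus uniform on a set $V$ of the product form in Lemma 10(b).

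A query at a node $j\ge i+2$ is lucky with probability at most $2/R$, because $u_{j-1}$ is still uniform on $\mathcal C$. A query at node $i+1$ is lucky with conditional probability at most $2/R$ as long as $|V|\ge q^{q/8}$. The set $V$ only shrinks during the stage, so it remains to bound the probability that $|V|<q^{q/8}$ at the end.

**The size of $V$.** Call the first positive answer about a symbol $u_{i,g}$ a *hit*. The positions of the hits determine all answers in the stage. Placing the first $p$ hits at prescribed positions forces $p\le q/4$ distinct symbols to take prescribed values. Hence
$$\mathbb P[\text{at least }p\text{ hits}]\le\binom np q^{-p}\le\Big(\frac{en}{pq}\Big)^p=(e/8)^p\le2^{-p}.$$

There are at most $(n+1)^p\le q^{q/16}$ answer sequences with fewer than $p$ hits. Each one that ends with $|V|<q^{q/8}$ has probability $|V|/|\mathcal C|<q^{-q/8}$. So $V$ becomes too small with probability at most $2^{-p}+q^{-q/16}$.

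**Conclusion.** Since $Q\le q^3$ and $R=q^4$, the real run succeeds with probability at most
$$\frac{2Q}{R}+K\big(2^{-p}+q^{-q/16}\big)+q^{-q/4}=o(1).$$
Averaging over random bits gives the same bound for randomized algorithms with at most $Q$ queries.

Suppose an algorithm as in Definition 2 had expected cost at most $Q/3$. Stopping it after $Q$ queries would leave success probability at least $1/3$, by Markov's inequality. This is impossible for large $q$. Therefore $\mathrm{OPT}\ge Q/3=\Omega(Kq^2)$. □
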